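# Blind Spots of Active Nearest Neighbor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Active Nearest Neighbor Regressor (ANNR) queries the circumcenter of the Delaunay simplex whose lifting to the graph of $\lambda f$ has the largest volume. We ask whether it *explores*, that is, whether every open set eventually receives a query. It need not. Started from the corners of the unit square, on the characteristic function of a rectangle, it never enters a quarter of the domain. For continuous functions in the plane it always explores, and we determine its worst-case error for every modulus of continuity. For $\alpha$-Hölder functions the error after $N$ queries has order $N^{-\alpha^2/2}$, whereas a uniform grid attains $N^{-\alpha/2}$. Finally, we show that blind spots are unstable. If each query is displaced at random by an arbitrarily small fraction of the diameter of its simplex, the ANNR almost surely explores for every bounded function in every dimension $m\ge2$.

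## 1. Introduction

An active function approximator saves evaluations by concentrating them where the function appears to vary. Its judgment rests on the values seen so far, so a region that looks flat may be neglected. If it is neglected forever, no budget of queries will reveal what it contains.

Kravberg et al. (2022) proposed the ANNR as an alternative to the rectangular partitions of DEFER (Bodin et al., 2021). It scores each Delaunay simplex by the volume of its lifting to the graph of $\lambda f$, and the hyperparameter $\lambda$ is meant to trade exploration against exploitation. Their guarantee concerns halting: for Lipschitz $f$, the largest score falls below any threshold. However, an empty region can be covered by long, thin simplices of tiny volume. Halting therefore leaves open whether the queries become dense, and whether the regressor converges to $f$.

We study this question. The answer depends on a competition between the thin simplices that cross an empty region and the small, steep simplices just outside it. At a jump of $f$, the two kinds have lifted volumes of the same order at every scale, and the steep ones can win forever.

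We prove: *(i)* that the planar ANNR explores for every continuous function and every initialization; *(ii)* that it can leave a permanent blind spot on a characteristic function, with the recommended value of $\lambda$; *(iii)* matching upper and lower bounds on its planar error, for every modulus of continuity and uniformly in $\lambda$; *(iv)* that a small local perturbation removes all blind spots, for bounded functions in every dimension $m\ge 2$.

## 2. Related Work

**Delaunay Refinement.** The meshing algorithms of Chew (1993) and Ruppert (1995) are analyzed by packing arguments, since a circumcenter is far from all earlier points. Inserting the point farthest from the data gives quasi-uniform designs (Pronzato & Zhigljavsky, 2023). Selection by volume is different, because a large empty ball need not produce a large score. We use the packing argument together with a planar analogue of Erickson's (2003) bound on the number of points with a distant Delaunay neighbor. Our counterexamples use the classical 4–8 meshes (see Velho & Zorin, 2001).

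**Consistency of Adaptive Sampling.** The same question has been studied for optimization by expected improvement. Vazquez & Bect (2010) prove that the queries are dense under assumptions on the kernel and the objective, and Yarotsky (2013) gives examples where they are not. Refining the simplex of largest local loss also underlies the Adaptive library (Nijholt et al., 2019). For the ANNR, we know of no earlier work that proves or disproves density.

**Random Perturbations.** Chew (1997) and Li & Teng (2001) pick random points near circumcenters to avoid slivers. Boissonnat et al. (2014) perturb points out of thin shells around circumspheres. These methods reject unfavorable samples, whereas ours is drawn once per step. To bound the number of points in a shell, we adapt the witness and collector technique of Devillers et al. (2013) to adaptively chosen points.

## 3. Method

Let $A=[0,1]^m$ with $m\ge2$, let $f:A\to\mathbb R$ be bounded and Borel, and let $\lambda\ge0$. The initial dataset $P_0\subset A$ is finite and contains the vertices of $A$. If it contains nothing else, we call it the *corner initialization*.

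### 3.1. Active Nearest Neighbor Regression

We recall the procedure of Kravberg et al. (2022). The *lifting* $\hat\sigma$ of a simplex $\sigma$ with vertices $v_i$ is the simplex with vertices $(v_i,\lambda f(v_i))$. At step $t$, take a Delaunay triangulation of $P_t$ and an $m$-simplex $\sigma_t$ in it that maximizes $\operatorname{Vol}(\hat\sigma)$. Write $d_t$ for its diameter.

If the circumcenter of $\sigma_t$ lies in $A$, it is the query $p_t$, which we call *central*. Otherwise $p_t$ is a *boundary query*: the point where the segment from the barycenter to the circumcenter meets $\partial A$. Then $P_{t+1}=P_t\cup\{p_t\}$. The regressor $\tilde f_t(x)$ is the value of $f$ at a point of $P_t$ nearest to $x$, and its error is
$$\operatorname{MAE}_t(f)=\int_A|\tilde f_t-f|.$$

Ties between triangulations or simplices are resolved by an arbitrary measurable rule depending on the data seen so far. All our results hold for every such rule. We let the procedure run forever, since any halting threshold selects an initial segment of the run.

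**Definition 3.1.** A *blind spot* is a nonempty open subset of $A$ disjoint from every $P_t$. A run *explores* if it has no blind spot.

If a run explores, then $\tilde f_t(x)\to f(x)$ wherever $f$ is continuous. By dominated convergence, $\operatorname{MAE}_t(f)\to0$ whenever the discontinuities of $f$ have measure zero.

### 3.2. Perturbing the Query

**Definition 3.2.** A probability density $\varphi$ on $\mathbb R^m$ is *admissible* if it is even, is bounded below by a positive constant near $0$, and the set
$$E_\gamma=\{\xi:\ \varphi(\xi')<\varphi(\xi)/2\text{ for some }\xi'\text{ with }|\xi'-\xi|\le\gamma\}$$
has probability $O(\gamma^n)$ as $\gamma\to0$, for every $n$. The *perturbed ANNR* draws independent vectors $\xi_t$ from $\varphi$. It queries $q_t=p_t+d_t\xi_t$ if this point lies in $A$, and $q_t=p_t$ otherwise.

Centered Gaussian densities are admissible, since $E_\gamma$ lies at distance of order $1/\gamma$ from the origin. So is the density proportional to $\exp(-1/(1-|\xi/\theta|^2))$ on $|\xi|<\theta$, since $E_\gamma$ lies within $O(\sqrt\gamma)$ of the edge of the support. With the latter choice no query moves by more than $\theta d_t$, and $\theta>0$ is arbitrary.

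## 4. Theoretical Results

All proofs are in the Appendix.

### 4.1. Geometric Interpretation

Consider an empty strip of width $w$ in the plane, bounded by two rows of datapoints on which $f$ is constant. An edge of length $\ell$ in one row belongs to two triangles. The one that crosses the strip has lifted area $\ell w/2$. If $f$ jumps by $H$ just behind the row, the other has lifted area above $\ell\lambda H/2$. When $w\le\lambda H$, the second is preferred for every $\ell$.

This suggests that the ANNR resolves the domain only down to $\lambda$ times the local oscillation of $f$. To make this precise, call $\omega:[0,\infty)\to[0,\infty)$ a *modulus* if it is concave, nondecreasing, and vanishes exactly at $0$. Let $\mathcal F_\omega$ be the class of functions with $|f(x)-f(y)|\le\omega(|x-y|)$. We allow $\omega$ to jump at $0$, so every bounded function belongs to some $\mathcal F_\omega$. For continuous $f$ one can take $\omega$ continuous. Set
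$$\rho_N=N^{-1/2}+\lambda\,\omega(N^{-1/2}).$$

### 4.2. Exploration in the Plane

**Proposition 4.1.** *Let $m=2$. There are an absolute constant $C$ and a number $N_0$ depending only on $P_0$ such that, for all $f\in\mathcal F_\omega$ and $N\ge N_0$,*
$$\int_A\operatorname{dist}(x,P_N)\,dx\le C\rho_N,\qquad \max_{x\in A}\operatorname{dist}(x,P_N)\le C\rho_N\log(2+1/\rho_N).$$
*In particular, for continuous $f$ the ANNR explores and $\tilde f_N\to f$ uniformly.*

Continuity cannot be dropped.

**Proposition 4.2.** *Let $m=2$ and $\lambda\ge1/4$, with the corner initialization. Let $G=[0,1]\times(\frac14,\frac12)$, and suppose that outside $G$ the function $f$ equals the characteristic function of $[0,1]\times[\frac14,\frac12]$. Then the ANNR never queries a point of $G$, and $\tilde f_t=1$ on $G$ for all $t\ge21$.*

For rough continuous functions, empty strips of this kind persist long enough to determine the error.

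**Proposition 4.3.** *Let $m=2$, with the corner initialization. There are absolute constants $C$ and $N_0$ such that, whenever $N\ge N_0$ and $\lambda\omega(N^{-1/2})\le1$,*
$$C^{-1}\omega(\rho_N)\ \le\ \sup_{f\in\mathcal F_\omega}\operatorname{MAE}_N(f)\ \le\ C\,\omega(\rho_N).$$
*The lower bound holds for every estimator built from the same queries.*

For fixed $\lambda>0$ and continuous $\omega$, the worst-case error thus has order $\omega(\omega(N^{-1/2}))$. The modulus acts once to set the width of the unexplored regions, and again to bound what they can hide.

### 4.3. Exploration in Every Dimension

The proof of Proposition 4.1 uses the fact that a planar triangulation has linear size. Such counting fails in $\mathbb R^3$, where a $\delta$-separated set around an empty cylinder can have on the order of $\delta^{-3}$ Delaunay tetrahedra, as many as a full grid (Erickson, 2003). We show instead that a blind spot forces many datapoints to be almost cospherical, and that noise prevents this.

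**Proposition 4.4.** *For every $m\ge2$, $\lambda\ge0$, initialization $P_0$, bounded Borel function $f$ and admissible density $\varphi$, the perturbed ANNR explores almost surely.*

## 5. Examples

**A Hidden Disk.** Let $f$ be the characteristic function of $[0,1]\times[\frac14,\frac12]$ with an inscribed open disk of diameter $1/4$ removed. Kravberg et al. recommend $\lambda=\operatorname{Vol}(A)/(\max f-\min f)$, which here equals $1$. With the corner initialization, Proposition 4.2 gives $\operatorname{MAE}_t(f)\ge\pi/64$ for all $t\ge21$. The error of the perturbed ANNR tends to zero almost surely.

**Rough Functions.** The table gives the order of the worst-case planar error for fixed $\lambda>0$.

| $\omega(r)$ near $0$ | ANNR | Uniform grid |
|---|---|---|
| $r$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $r^\alpha$, $0<\alpha<1$ | $N^{-\alpha^2/2}$ | $N^{-\alpha/2}$ |
| $1/\log(1/r)$ | $1/\log\log N$ | $1/\log N$ |

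If $\lambda$ may depend on the budget, choosing $\lambda=O(N^{-(1-\alpha)/2})$ recovers the grid's rate on $\alpha$-Hölder functions.

## 6. Conclusion and Future Work

In the plane, the ANNR explores for continuous functions at a rate that we determined, and it can fail at a jump. With slightly perturbed queries, it explores for all bounded functions in all dimensions $m\ge2$.

Our lower bounds use the corner initialization, and we do not know whether blind spots occur with positive probability when random initial points are added. We also leave open whether the unperturbed ANNR explores for continuous functions when $m\ge3$, and at what rate the perturbed one converges.

## A. Proofs of Theoretical Results

We write $X\lesssim Y$ for $X\le CY$. The constants are absolute except in Section A.4.

Let $\sigma$ be an $m$-simplex with vertices $v_i$, barycentric coordinates $\beta_i$, diameter $d$ and surface area $\operatorname{Surf}(\sigma)\le(m+1)d^{m-1}$. If $g$ is the affine interpolant of $f$ on $\sigma$, then $\operatorname{Vol}(\hat\sigma)=\operatorname{Vol}(\sigma)\sqrt{1+\lambda^2|\nabla g|^2}$. Moreover, $m\operatorname{Vol}(\sigma)|\nabla\beta_i|$ is the area of the facet opposite $v_i$, and $m\operatorname{Vol}(\sigma)/\operatorname{Surf}(\sigma)$ is the inradius. Hence, for $f\in\mathcal F_\omega$,
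$$\operatorname{Vol}(\sigma)\le\operatorname{Vol}(\hat\sigma)\le\frac{d+\lambda\omega(d)}{m}\operatorname{Surf}(\sigma).\tag{1}$$

If $\sigma$ has circumcenter $c$ and circumradius $R$, its *power function* is $\pi_\sigma(x)=|x-c|^2-R^2$. Expanding the squares gives, for $z=\sum\beta_iv_i$,
$$-\pi_\sigma(z)=\sum_i\beta_i|v_i-z|^2=\sum_{i<j}\beta_i\beta_j|v_i-v_j|^2.\tag{2}$$

### A.1. Exploration in the Plane

**Lemma A.1.** *Let $m=2$. A central query $p_t$ is at distance at least $d_t/2$ from $P_t$. A boundary query $p_t$ is at distance at least $d_t/6$ from the points of $P_t$ on the same side of $A$.*

*Proof.* The first claim holds because the open circumdisk is empty and has radius $R\ge d_t/2$.

A boundary query lies in the open circumdisk, so it is not a corner. Put the circumcenter at the origin and the relevant side on the line $y=s>0$, with $A$ above it. The circle meets this line at $(\pm u,s)$, and the open chord contains no datapoint. The vertices of $\sigma_t$ lie on the upper arc, which is shorter than a semicircle, so $d_t\le2u$.

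By symmetry, assume that the barycenter $b$ has $b_1\ge0$. As $p_t=sb/b_2$, the distance in question is at least $\Delta=u-sb_1/b_2$. Let $v$ be the vertex farthest from $e=(u,s)$, so that $|v-e|\ge d_t$, and let $\psi$ be the angle between $e$ and $v$. Every vertex $v'$ satisfies $uv'_2-sv'_1\ge0$ and $v'_1\le u$. If $\psi\le\pi/2$, then
$$\Delta=\frac{ub_2-sb_1}{b_2}\ge\frac{R^2\sin\psi}{3R}=\frac{|v-e|\cos(\psi/2)}3\ge\frac{d_t}6.$$
Otherwise $v_1<0$, and $\Delta\ge u-b_1\ge u/3\ge d_t/6$. ∎

*Proof of Proposition 4.1.* Let $\delta=d_T=\min_{t<N}d_t$. Lemma A.1 splits the first $N$ queries into five $\delta/6$-separated sets, so $\delta\lesssim N^{-1/2}$. Choose $N_0$ so that this forces $\delta$ below the least distance in $P_0$.

Put $P=P_T$. Its points in the interior of $A$ are $\delta/6$-separated, and so are its points on each side. By (1), the maximality of $\sigma_T$ and the concavity of $\omega$, every triangle at step $T$ has area at most $\delta\rho$, where $\rho\ge\delta$ is an absolute multiple of $\rho_N$. Since $P\subseteq P_N$, it suffices to prove both bounds for $P$.

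*The maximal distance.* Let $h=\operatorname{dist}(y,P)$ be maximal over $y\in A$. We may assume $h\ge\rho$. Let $\mathcal T$ be the set of triangles meeting $D=B(y,h/2)$.

For $\ell=2^ih$ with $i\ge0$, consider the vertices $v$ of these triangles with $\ell\le|v-y|<2\ell$. Each belongs to a triangle of diameter at least $\ell/2$. It therefore lies on the boundary of an empty disk of radius $\ell/4$, with inner unit normal $n_v$.

Split these vertices into $O(1)$ classes of diameter at most $\ell/8$, such that the normals in each class are within $1/4$ of one unit vector $n$. For $v,v'$ in one class, emptiness gives
$$(v'-v)\cdot n_v\le2|v'-v|^2/\ell\le|v'-v|/4.$$
Together with the symmetric inequality, this yields $|(v'-v)\cdot n|\le|v'-v|/2$. Projection onto $n^\perp$ thus preserves distances in the class up to a factor $\sqrt3/2$. By separation, the class has $O(\ell/\delta)$ points.

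Summing over scales, $\mathcal T$ has $O(\ell/\delta)$ vertices within $2\ell$ of $y$. By Euler's formula, $O(\ell/\delta)$ triangles of $\mathcal T$ have their farthest vertex at a distance in $[\ell,2\ell)$. Each has width at most $4\delta\rho/\ell$, so together they cover area $O(\rho h)$ of $D$. There are $O(\log(2+1/h))$ scales, and $D\cap A$ has area $\gtrsim h^2$. Hence
$$h\lesssim\rho\log(2+1/h)\le\rho\log(2+1/\rho).$$

*The mean distance.* Let $x\in A\setminus P$ satisfy $\operatorname{dist}(x,\partial A)>3h$. Let $c$ maximize
$$\Phi(c)=\operatorname{dist}(c,P)^2-|c-x|^2/4$$
over $A$, and put $R=\operatorname{dist}(c,P)$. From $\Phi(c)\ge\Phi(x)$ we get $R\ge\operatorname{dist}(x,P)$ and $|c-x|\le2R\le2h$. So $c$ and its nearest datapoints are interior to $A$.

As $\Phi$ is strictly convex on each Voronoi cell, $c$ is a Voronoi vertex. At a maximum, $0$ is a convex combination of the gradients $2(c-v)-(c-x)/2$, where $v$ ranges over the datapoints nearest to $c$. Thus $z=c+(x-c)/4$ lies in their convex hull, and hence in a triangle of the triangulation with circumcenter $c$.

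Since $|z-c|\le R/2$, equation (2) shows that the diameter $d$ of this triangle satisfies $3R^2/4\le d^2/3$. Its sides are at least $d$, $d/2$ and $\delta/6$, and its area is their product divided by $4R$. Therefore
$$\delta\rho\ge\frac{\delta d^2}{48R}\ge\frac{3\delta R}{64},$$
and $\operatorname{dist}(x,P)\le22\rho$. The points within $3h$ of $\partial A$ have area at most $12h$. The integral is thus at most $22\rho+12h^2$, which is $O(\rho)$ for $\rho\le1$. For $\rho>1$ the claim is trivial. ∎

### A.2. Blind Spots

Let $L_0=\mathbb Z^2$, and obtain $L_{j+1}$ by adding to $L_j$ the centers of its squares. Then $L_j$ is a square lattice of side $a_j=2^{-j/2}$, axis-parallel for even $j$. The *level* of a lattice point is the least $j$ for which it lies in $L_j$.

Fix an even *base level* $i$ and an axis-parallel rectangle $\Omega$ with corners in $L_i$. A *cell* of level $j\ge i$ is the intersection of $\Omega$ with a square of $L_j$ that meets its interior. It is either a square, or a half-square with its hypotenuse on $\partial\Omega$. Its *center* is the center of the square.

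A cell of level $j>i$ has two *old* corners, which are the ends of a side of a square of $L_{j-1}$. The one or two cells of level $j-1$ with that side are its *parents*. Their centers are its remaining, *new* corners.

A cell is *ripe* for $P$ if its corners are in $P$ and its center is not. A set is *graded* if it arises from $L_i\cap\Omega$ by successively adding centers of ripe cells. For example, every set between $L_j\cap\Omega$ and $L_{j+1}\cap\Omega$ is graded. For graded sets, the definitions give:

(∗) A cell whose center is missing is either ripe or has a parent whose center is missing.

We use the local criterion of Delaunay (1934). Suppose that a convex polygon is subdivided edge-to-edge into cyclic polygons, and that the two inscribed angles facing each interior edge sum to less than $\pi$. Then the Delaunay triangulations of the vertices are exactly the refinements of this subdivision by diagonals. We call its polygons *tiles*.

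**Lemma A.2.** *The tiles of a graded set are its ripe cells, together with halves of the cells that have two new corners, exactly one of which is present.*

*Proof.* We construct this subdivision inductively, starting from the squares of $L_i$. When the center of a ripe cell is added, join it to the corners. Each resulting triangle lies in a cell of the next level. If that cell has no second parent, it equals the triangle and is now ripe. If its second parent has already been split, it is now ripe and we merge its two halves. Otherwise the triangle stays as a half-cell. No other cell becomes ripe, and the subdivision remains edge-to-edge.

Each angle facing an interior edge is $\pi/4$ or $\pi/2$. Two right angles face the same edge only in two halves of one cell, and these have been merged. The local criterion applies. ∎

A Delaunay triangle in a cell of level $j$ is therefore right isosceles with legs $a_j$, and its circumcenter is the center of the cell.

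Suppose that $f$ takes two values, or *colors*, differing by $H$, and put $J=\lambda H$. Such a triangle has lifted area $\frac12a_j\sqrt{a_j^2+\nu J^2}$, where $\nu\le2$ counts its legs with differently colored ends. Call a cell or triangle *mixed* if both colors occur at its corners. Then
$$\begin{aligned}\operatorname{Vol}(\hat\sigma)&\ge\tfrac12a_j\sqrt{a_j^2+J^2}&&\text{if $\sigma$ is mixed and of level at most $j$},\\ \operatorname{Vol}(\hat\sigma)&\le\tfrac12a_j\sqrt{a_j^2/4+J^2}&&\text{if $\sigma$ is of level above $j$}.\end{aligned}\tag{3}$$
A ripe mixed cell contains a mixed triangle however it is triangulated.

Now cut $A$ along horizontal lines, called *walls*, into closed *active strips* alternating with *gaps*. The gaps do not include their walls, and the first and last strips are active. Each active strip has its own base level and cells.

**Lemma A.3.** *Suppose that:*

1. *$P_t$ is graded in each active strip and has no point in a gap.*
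2. *The gaps have width $w\le J$, and consecutive datapoints on a wall are at most $w$ apart.*
3. *$f$ takes two colors on the lattice points of the active strips, and one color on those of the walls.*
4. *Every cell with a corner on a wall is mixed, and the parents of mixed cells are mixed.*

*Then $p_t$ is the center of a ripe cell of an active strip. Consequently the hypotheses persist, and no gap is ever queried.*

*Proof.* Take the Delaunay subdivisions of the active strips and of the closed gaps separately. A triangle in a gap has an edge of length $\ell\le w$ on one wall and its apex on the other, so its angle facing that edge is acute. The angle facing the edge from the active side is at most $\pi/2$. By the local criterion, these subdivisions together form that of $P_t$.

A triangle in a gap has lifted area $\ell w/2\le\ell J/2$. The tile behind its wall edge lies in a mixed cell, say of level $j$, whose center is missing. If the edge is the hypotenuse of this tile, then the tile is the whole cell and $\nu=2$. Its lifted area is then $\frac12\ell\sqrt{\ell^2/4+J^2}$. Otherwise $\ell=a_j$. By (∗) and hypothesis 4 there is a ripe mixed cell of level at most $j$, and (3) gives a triangle of lifted area at least $\frac12\ell\sqrt{\ell^2+J^2}$. In both cases the triangle in the gap is not selected.

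Next consider a triangle in a cell of level $j$ that is not ripe. By (∗) there is a ripe cell of lower level. If the triangle is not mixed, the triangles of that cell beat it by area alone. If it is mixed, hypothesis 4 lets us take the ripe cell mixed, and (3) applies. So the selected triangle lies in a ripe cell. ∎

*Proof of Proposition 4.2.* Here $J=\lambda\ge1/4$. Begin with $\Omega=A$ and base level $0$, noting that $G$ contains no point of $L_4$. The first query is the center of $A$.

All cells of levels $1$, $2$ and $3$ are mixed, except the two of level $3$ centered on the top side. By Lemma A.2 and (3), the run completes $L_2\cap A$ and then $L_3\cap A$. It continues with points of $L_4$ until it has all those off the top side. This takes at most $25-4=21$ queries.

Now take the active strips $[0,1]\times[0,\frac14]$ and $[0,1]\times[\frac12,1]$, with base levels $4$ and $2$. Hypotheses 1–3 of Lemma A.3 hold with $w=1/4$.

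In either strip, a cell is mixed exactly when it has a corner on the wall. Above the base level, such a cell has an old corner on the wall. Indeed, at odd levels new corners are off the wall, and at even levels the cell has a whole side on it. Its parents share that corner, so hypothesis 4 holds. Hence $G$ is never queried.

Finally, let $x\in G$, and consider the disk centered at $x$ through its nearest wall datapoint. If it crosses a wall, its chord lies within one wall edge. The part of the closed disk strictly beyond that wall lies in the open disk with that edge as diameter. It therefore lies in the open circumdisk of the active tile behind the edge, and contains no datapoint. So every datapoint nearest to $x$ is on a wall, and $\tilde f_t(x)=1$. ∎

### A.3. The Worst-Case Error

*Proof of Proposition 4.3.* We have $|\tilde f_N(x)-f(x)|\le\omega(\operatorname{dist}(x,P_N))$. The upper bound follows from Proposition 4.1 and Jensen's inequality.

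For the lower bound it suffices to find $f_0,f_1\in\mathcal F_\omega$ that produce the same first $N$ queries and values, with $\|f_1-f_0\|_1\gtrsim\omega(\rho_N)$. Choose $\delta=2^{-n}$ with $N^{-1/2}/4<\delta\le N^{-1/2}/2$.

Suppose first that $\lambda\omega(\delta)<32\delta$, so that $\rho_N\lesssim N^{-1/2}$. Run the ANNR on $f_0=0$ and put $f_1=\omega(\operatorname{dist}(\cdot,P_N))$. Disks of radius $N^{-1/2}/6$ around $P_N$ cover less than half of $A$, which gives the claim.

Now suppose that $\lambda\omega(\delta)\ge32\delta$. Let $w=2^{-k}$ be largest subject to $k\ge3$ being odd and $w\le\lambda\omega(\delta)$. Since $\lambda\omega(\delta)\le1$, we have
$$w\ge\lambda\omega(\delta)/8\ge4\delta,\qquad\rho_N\le33w.$$
Put $H=w/\lambda$, so that $H\le\omega(\delta)$ and $J=w$. As $2^k\equiv2\pmod 3$, we can cut $A$ into active strips $3lw\le y\le(3l+2)w$, $l=0,1,\dots$, separated by gaps of width $w$. The gaps have total area between $1/4$ and $1/3$. Give each active strip the base level $2k$.

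*The coloring.* Define $F$ on the lattice points of the active strips as follows, and let it vanish elsewhere.

- On $L_{2k}=w\mathbb Z^2$, set $F=H$ if $y/w\equiv1\pmod3$ and $x/w$ is odd, and $F=0$ otherwise.
- At a point of level $j>2k$, set $F=H$ for odd $j$ and $F=0$ for even $j$.

Points of odd level above $2k$ avoid the walls, so $F$ vanishes on the walls.

Every cell is mixed. A cell of level $2k$ has a side on the middle row of its strip, where the colors alternate. A cell of level $2k+1$ has a new corner of color $H$ and an old corner of color $0$. A cell of level $j>2k+1$ has corners of levels $j$ and $j-1$.

*The run on $F$.* For $j<2k$ we have $J^2\le a_j^2/2$, and therefore
$$\tfrac12a_j^2>\tfrac12a_j\sqrt{a_j^2/4+J^2}.$$
So with $\Omega=A$ and base level $0$, every triangle of level $j$ beats every triangle of higher level, whatever the colors. The run thus begins by completing $L_{2k}\cap A$. From then on Lemma A.3 applies.

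While a point of $L_{2n}=\delta\mathbb Z^2$ is missing from an active strip, (∗) gives a ripe cell of level below $2n$. This cell is mixed, so by (3) the query lies in $L_{2n}$. The set $X$ of points of $L_{2n}$ in the active strips has at least
$$\left(\frac1\delta+1\right)\left(\frac2{3\delta}+1\right)\ge N+4$$
elements. Hence $P_N\subseteq X$.

*The two functions.* Let $Y$ consist of the points of the gaps at distance at least $w/4$ from the walls. It has area at least $1/8$. Set $f_0=f_1=F$ on $X$, and set $f_0=0$ and $f_1=\omega(w/4)$ on $Y$.

Since $H\le\omega(\delta)\le\omega(w/4)$, both functions are $1$-Lipschitz on $X\cup Y$ for the metric $\omega(|x-y|)$. A real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension (McShane, 1934), here $x\mapsto\inf_{y\in X\cup Y}(f_i(y)+\omega(|x-y|))$. The extensions belong to $\mathcal F_\omega$ and produce the same first $N$ queries and values as $F$. Finally,
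$$\|f_1-f_0\|_1\ge\omega(w/4)/8\gtrsim\omega(\rho_N).\qquad∎$$

### A.4. The Perturbed ANNR

We first need a substitute for Lemma A.1 in higher dimensions.

**Lemma A.4.** *There is $n=n(m)$ such that the following holds for all small $s>0$. If $p_t$ is a boundary query on a facet $F$ of $A$ and $\operatorname{Surf}(\sigma_t)\ge s$, then $\operatorname{dist}(p_t,P_t\cap F)\ge s^n$.*

*Proof.* Consider all $m$-simplices $\sigma\subseteq A$ with $\operatorname{Surf}(\sigma)\ge s$ whose circumcenter is outside $A$ and whose open circumball $B$ contains no vertex of $A$. Let $p$ be the associated boundary query and $F$ any facet containing it. Let $\kappa(s)$ be the infimum of $\operatorname{dist}(p,(\operatorname{aff}F)\setminus B)$ over these choices, capped at $1$.

By the Tarski–Seidenberg theorem, $\kappa$ is semialgebraic. A semialgebraic function of one variable grows at most polynomially at infinity (Bochnak et al., 1998, Section 2.6). Applying this to $x\mapsto1/\kappa(1/x)$, it suffices to show that $\kappa(s)>0$.

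Suppose the distance tends to $0$ along simplices $\sigma_j$, with barycenters $b_j$, circumcenters $c_j$, circumradii $R_j$ and queries $p_j$. By (2), $b_j$ is at distance at least $\operatorname{diam}(\sigma_j)^2/(2(m+1)^2R_j)$ from the complement of the circumball. The same holds for $p_j$, which is closer to $c_j$. So $R_j\to\infty$.

Pass to a subsequence along which the vertices converge, $b_j\to b$, and $(c_j-b_j)/R_j$ tends to a unit vector $u$. Let $\sigma$ be the convex hull of the limiting vertices. Uniformly on $A$,
$$\pi_{\sigma_j}(x)/(2R_j)\to-u\cdot(x-b).$$
This limit is nonnegative at the vertices of $A$ and vanishes on $\sigma$. The bound on surface area gives $\dim\sigma\ge m-1$. Hence $\sigma$ is a full-dimensional subset of a facet $F'$ with outer normal $u$, and $b$ lies in its relative interior.

It follows that $p_j\to b$. For large $j$, moreover, $F'$ is the only facet containing $p_j$, and $c_j$ lies beyond $F'$. Orthogonal projection onto $\operatorname{aff}F'$ then moves no point of $A$ farther from $c_j$. So the closed circumball contains the projection of $\sigma_j$, and this contains a fixed neighborhood of $b$ in $\operatorname{aff}F'$. This is a contradiction. ∎

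Fix a ball $B(y,2r)\subseteq A$ and put $Q=B(y,r)$. Let $\Pi$ be the family of functions $\pi(x)=|x|^2-g(x)$ with $g$ affine, $g\le m$ on $A$, and $\pi(z)\le-r^2$ for some $z\in Q$. Since $g(z)\ge0$ and $B(z,r)\subseteq A$, we have $|\nabla g|\le m/r$. So the coefficients of these functions are uniformly bounded.

**Lemma A.5.** *Let $P\subset A$ be finite, contain the vertices of $A$, and miss $B(y,2r)$. Let $\mathcal T$ be the set of $m$-simplices of a Delaunay triangulation of $P$ that meet $Q$. Then $\pi_\tau\in\Pi$ for all $\tau\in\mathcal T$.*

*Suppose also that $0<\eta\le1$ and that, for each $\tau\in\mathcal T$, at most $k$ points of $P$ satisfy $\pi_\tau\le\eta$. Then some $\tau\in\mathcal T$ has*
$$\operatorname{Vol}(\tau)\gtrsim\left(\sqrt\eta\,/\,k^{m+1}\right)^{m-1},$$
*with a constant depending only on $m$ and $r$.*

*Proof.* Write $\pi_\tau=|x|^2-g_\tau$. Since $\pi_\tau\ge0$ at the vertices of $A$, we have $g_\tau\le m$ on $A$. By (2), $\pi_\tau\le-r^2$ on $\tau\cap Q$. So $\pi_\tau\in\Pi$.

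Let the *core* of $\tau$ be the set where all barycentric coordinates are at least $\beta=1/(2m+2)$. It is a copy of $\tau$ scaled by $1/2$. Fix a line parallel to a coordinate axis. For each $\tau\in\mathcal T$ whose core meets the line, choose a common point, and let $x_\tau$ be its coordinate along the line. Let $s_\tau$ be the slope of $g_\tau$ along the line.

For two such simplices, the affine function $g_{\tau'}-g_\tau=\pi_\tau-\pi_{\tau'}$ is nonpositive on $\tau$. At each vertex $v$ of $\tau'$ it equals $\pi_\tau(v)\ge0$. Comparing its values at the two chosen points gives, for each such $v$,
$$\beta\,\pi_\tau(v)\le(s_{\tau'}-s_\tau)(x_{\tau'}-x_\tau)\le\big((s_{\tau'}+x_{\tau'})-(s_\tau+x_\tau)\big)^2.$$
If the right side is at most $\beta\eta$, all vertices of $\tau'$ are among the at most $k$ points with $\pi_\tau\le\eta$. Thus an interval of length $\sqrt{\beta\eta}$ contains $s_\tau+x_\tau$ for at most $k^{m+1}$ simplices. These numbers are bounded, so the line meets $O(k^{m+1}/\sqrt\eta)$ cores.

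The surface area of a convex polytope is at most twice the sum of the areas of its projections onto the coordinate hyperplanes. Integrating over all axis-parallel lines therefore gives
$$\sum_{\tau\in\mathcal T}\operatorname{Surf}(\tau)\lesssim k^{m+1}/\sqrt\eta.$$
The volumes of these simplices sum to at least $\operatorname{Vol}(Q)$. So some $\tau\in\mathcal T$ has inradius $m\operatorname{Vol}(\tau)/\operatorname{Surf}(\tau)\gtrsim\sqrt\eta/k^{m+1}$.

This simplex has diameter at least $r$, so one vertex is at distance at least $r/2$ from its incenter. The cone from that vertex over the perpendicular equatorial disk of the inscribed ball has the required volume. ∎

*Proof of Proposition 4.4.* It suffices to show that $B(y,2r)$ is a blind spot with probability zero, and then to take a countable union over balls. We use a parameter $\delta\to0$. Constants may depend on everything except $\delta$.

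Let $T$ be the first $t$ with $\operatorname{Surf}(\sigma_t)<(m+1)\delta^{m-1}$. Then $d_t\ge\delta$ for $t<T$. By (1) and the boundedness of $f$,
$$\text{every simplex at step $T$ has volume }O(\delta^{m-1}).\tag{4}$$

*The time $T$ is polynomial.* Call a step *faithful* if $p_t$ is central and $|\xi_t|\le1/4$, or if $p_t$ is a boundary query and $q_t=p_t$. Given the past, a step is faithful with probability bounded below. In the boundary case this probability is at least $1/2$, because $\varphi$ is even.

Before time $T$, the queries of faithful central steps are $\delta/4$-separated. By Lemma A.4, those of faithful boundary steps on any one facet are separated by a fixed power of $\delta$. So there are at most $\delta^{-O(1)}$ faithful steps before $T$, and $\mathbb E\,T\le\delta^{-O(1)}$.

*Shells around empty balls contain few queries.* Put $\eta=\delta^{3/2}$. Take an $\eta/2$-net of $\Pi$ in the supremum norm on $A$, and add $\eta/2$ to each member. This gives a family $\Pi'$ of size $O(\eta^{-m-1})$ such that every $\pi\in\Pi$ has some $\pi'\in\Pi'$ with $\pi\le\pi'\le\pi+\eta$ on $A$.

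Fix $\pi'\in\Pi'$ and define
$$D=\{x\in A:\pi'(x)<0\},\qquad S=\{x\in A:0\le\pi'(x)\le2\eta\}.$$
The gradient of $\pi'$ is uniformly bounded on $A$. So for small $\delta$ we have $\pi'\le-r^2/2$ on a ball $Z\subseteq A$ whose radius is independent of $\delta$ and $\pi'$. With $u_0=8\eta/r^2$, convexity gives
$$(1-u)S+uZ\subseteq D\qquad\text{for }u_0\le u\le1.\tag{5}$$

Put $\gamma=u_0\sqrt m/\delta=O(\sqrt\delta)$, and call step $t$ *regular* if $\xi_t\notin E_\gamma$. The probability of an irregular step before $T$ is at most $\mathbb E\,T\cdot\mathbb P(\xi_0\in E_\gamma)$. By admissibility, this tends to $0$.

Call a step $t<T$ a *hit* if $q_t\in D$, and a *near miss* if it is regular and $q_t\in S$. We claim that, given the past,
$$\mathbb P(\text{near miss})\le K\,\mathbb P(\text{hit})\tag{6}$$
for a constant $K$ independent of $t$ and $\pi'$.

Suppose first that $p_t\in S$. Choose $\theta\le1$ with $\varphi$ bounded below on $B(0,\theta)$, and take $u=\theta d_t/\sqrt m$. For small $\delta$ we have $u_0\le u\le1$. By (5), the ball $(1-u)p_t+uZ$ lies in $D$. It has radius $\gtrsim d_t$ and lies within $\theta d_t$ of $p_t$. So a hit has probability bounded below, and (6) follows.

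Suppose now that $p_t\notin S$. A near miss then requires $p_t+d_t\xi_t\in S$. By (5), the homothety with ratio $1-u_0$ about the center of $Z$ maps $S$ into $D$. Its Jacobian is at least $1/2$ for small $\delta$. It changes $\xi_t$ by at most $\gamma$, so outside $E_\gamma$ it reduces $\varphi$ by at most a factor $2$. Hence $\mathbb P(\text{near miss})\le4\,\mathbb P(\text{hit})$, which proves (6).

Let $M_t$ count the near misses before step $t$. By (6), the process
$$(1+1/K)^{M_t}\,\mathbf 1\{\text{no hit before step }t\}$$
is a nonnegative supermartingale. So the probability of at least $k$ near misses and no hit is at most $(1+1/K)^{-k}$. Take $k=\lceil C\log(1/\delta)\rceil$ with $C$ large, and apply a union bound over $\Pi'$. With probability $1-o(1)$, the following then holds for every $\pi'\in\Pi'$: if $P_T$ misses $D$, it has at most $k+|P_0|$ points in $S$.

*Conclusion.* Suppose that this event holds and that $B(y,2r)$ is a blind spot. Let $\tau$ be a simplex at step $T$ that meets $Q$. By Lemma A.5 there is $\pi'\in\Pi'$ with $\pi_\tau\le\pi'\le\pi_\tau+\eta$. Then $P_T$ misses $D$, and its points with $\pi_\tau\le\eta$ lie in $S$. There are therefore $O(\log(1/\delta))$ of them.

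Lemma A.5 now gives a simplex at step $T$ of volume
$$\gtrsim\delta^{3(m-1)/4}\big(\log(1/\delta)\big)^{-(m^2-1)},$$
which contradicts (4) for small $\delta$. The probability that $B(y,2r)$ is a blind spot is thus $o(1)$. It does not depend on $\delta$, so it is zero. ∎
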